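\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\C}{\mathcal{C}}
\newcommand{\lc}{\lambda_{\mathcal{C}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Dimension-free bounds for the decay parameter of a class of stopped queueing networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a stopped network of $d$ single-server queues with batch arrivals, in which external customers cannot enter an empty node. We assume that the routing is reversible and that, when all servers are busy, no queue has positive drift and at least one has negative drift. We give an explicit lower bound for the decay parameter $\lc$ and prove that it cannot be improved by more than an absolute factor, whatever the number of nodes, the rates and the batch laws. A sharper estimate is proved for symmetric transitive networks with bounded batches. On large tori with single arrivals, at distance $\beta$ below criticality, $\lc$ has order $\beta^{3/2}$ in dimension one, $\beta/\log(1/\beta)$ in dimension two and $\beta$ in higher dimensions. The leading constant is found in the last two cases. The earlier lower bound has order $\beta^2$ in every dimension.

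\medskip\noindent
{\bf Keywords:} stopped queueing network, decay parameter, subinvariant vectors, Green matrix, capacity

\medskip\noindent
AMS Subject Classification: Primary 60J27; Secondary 60K25, 60J35
\end{abstract}

\section{Introduction}

Let $(p_{ij}(t))$ be the transition function of a continuous-time Markov chain and let $\C$ be a communicating class. Kingman \cite{Kin} proved that the limit
\[
\lc=-\lim_{t\to\infty}t^{-1}\log p_{ij}(t)
\]
exists and is the same for all $i,j\in\C$. For a stable queue that is stopped when it empties, this decay parameter measures how unlikely a long busy period is. It was found by J.~Li and Chen \cite{LC} for one queue with bulk arrivals, and by J.~Li and Wang \cite{LW} for multitype Markov branching processes.

This paper concerns the network introduced by Y.~Li \cite{Li}, which obeys the following rules.

(i) There are $d\ge2$ nodes. While node $r$ is nonempty, batches of $l$ external customers join it at rate $\lambda_{rl}$, where $0<\lambda_r:=\sum_{l\ge1}\lambda_{rl}<\infty$. An empty node receives no external customers.

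(ii) Node $r$ has one server, of rate $\mu_r>0$. A served customer moves to node $s$ with probability $\gamma_{rs}$ and departs with probability $\gamma_{r0}$. The matrix $(\gamma_{rs})_{r,s\ge1}$ is irreducible with zero diagonal, and some $\gamma_{r0}$ is positive.

(iii) All these mechanisms are independent, and the empty state is absorbing.

We use the following notation.

(C-1) $e_1,\dots,e_d$ are the unit vectors, $e_0=0$ and $\one=(1,\dots,1)$. Inequalities between vectors hold coordinatewise.

(C-2) For $i\in\mathbf Z_+^d$, we write $|i|=\sum_r i_r$, $x^i=\prod_r x_r^{i_r}$ and $D=D(i)=\{r:i_r>0\}$.

The queue-length process $X(t)$ has generator
\begin{equation}\label{Q}
Qf(i)=\sum_{r\in D(i)}\Big\{\sum_{l\ge1}\lambda_{rl}[f(i+le_r)-f(i)]+\mu_r\sum_{s=0}^d\gamma_{rs}[f(i-e_r+e_s)-f(i)]\Big\},
\end{equation}
and $\C=\mathbf Z_+^d\setminus\{0\}$ is a communicating class.

Using the test functions $x^i$, Li \cite[Theorem 3.2]{Li} proved that $\lc\ge\lambda_*$, where $\lambda_*$ is recalled in (\ref{star}) below. Theorem 3.3 of that paper asserts equality, but only the inequality holds in general. In part (b) of the proof of Theorem 3.2 there, a diagonal term $\lambda_*|D(i)|$ is replaced by $\lambda_*$, and this discards the effect of servers working in parallel. Our purpose is to find out how far the bound $\lambda_*$ can be improved, uniformly in the size of the network.

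Two assumptions are in force throughout, unless stated otherwise.

(A1) The routing is reversible: $m_r\gamma_{rs}=m_s\gamma_{sr}$ $(1\le r,s\le d)$ for some positive $m_1,\dots,m_d$.

(A2) The numbers $\beta_s:=\mu_s-\sum_l l\lambda_{sl}-\sum_r\mu_r\gamma_{rs}$ are nonnegative and not all zero.

Condition (A1) holds whenever the transfer rates $\mu_r\gamma_{rs}$ are symmetric, and for any routing on a tree. Condition (A2) says that each server keeps up with its input even when all the others are busy.

Let $G_{rk}$ be the mean total busy time of node $k$ when the network starts with one customer at node $r$. The matrix $G$ is obtained by one matrix inversion. From $G$ and the generating functions of the network we define a number $\hat\lambda$, and we prove that
\[
\hat\lambda/90\le\lc\le10\hat\lambda .
\]
The constants are not optimised. Their interest is that they depend on nothing. For single arrivals, writing $\operatorname{spr}$ for the spectral radius,
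\begin{equation}\label{single}
\frac1{\hat\lambda}=\max\Big\{\operatorname{spr}\big(G\operatorname{diag}(1+2\lambda_rG_{rr})\big),\ \max_k\sum_r\lambda_rG_{rk}^2\Big\}.
\end{equation}
The gain over $\lambda_*$ can be of order $d$. For symmetric transitive networks with bounded batches we also estimate $1/\lc$ up to an explicit additive error, which yields the lattice asymptotics stated in the abstract.

The closest work on other models concerns Jackson networks. Fayolle, Malyshev, Menshikov and Sidorenko \cite{FMMS} constructed Lyapunov functions for them. Ignatiouk-Robert and Tibi \cite{IT} bounded their essential spectral radius by means of sums of exponentials built from the Green matrix of the routing. Their bounds meet for several families, where a single node determines the answer. Our exponentials $F_k$ are of the same kind. However, we need a Lyapunov inequality on all of $\C$, not just outside a finite set, and in our setting no single node need determine even the order of $\lc$ (Example~\ref{complete}).

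Hermon and Salez \cite{HS} compared the spectral gap of the conservative zero-range process with that of one particle, on arbitrary graphs. The role of dimension two in branching systems is classical; see Birkner and Sun \cite{BS} for a model with local interaction and for references. Our test functions mark one customer, as in the size-biasing used there. We use reversibility much as Coppersmith, Tetali and Winkler \cite{CTW} do, to obtain a pair potential that is controlled whichever member of the pair moves. We know of no earlier two-sided estimate of $\lc$ for (\ref{Q}) that is uniform in $d$.

Section 2 introduces the test functions. Section 3 proves the lower bound and its optimality. Symmetric transitive networks are treated in Section 4, and Section 5 contains two examples.

\section{Preliminaries}

As in \cite{Li}, put
\[
B_r(x)=\sum_{l\ge1}\lambda_{rl}(x_r^{l+1}-x_r)+\mu_r\Big(\gamma_{r0}+\sum_{s=1}^d\gamma_{rs}x_s-x_r\Big).
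\]
Let $\theta_r$ be the radius of convergence of the series, and let $\rho(x)$ be the largest real eigenvalue of the Jacobian matrix $B'(x)$. By (\ref{Q}),
\begin{equation}\label{Qx}
Qx^i=\sum_{r\in D}B_r(x)\,x^{i-e_r}.
\end{equation}
Write $A=B'(\one)$, so that $A_{rs}=\mu_r\gamma_{rs}$ for $s\ne r$ and $\sum_rA_{rs}=-\beta_s$. Then
\begin{equation}\label{BR}
B_r(\one+\xi)=(A\xi)_r+R_r(\xi_r),\qquad R_r(y)=\sum_l\lambda_{rl}\big[(1+y)^{l+1}-1-(l+1)y\big].
\end{equation}
For $y\ge0$, the function $R_r$ is a power series with nonnegative coefficients, starting at $y^2$ and possibly equal to $+\infty$. Hence
\begin{equation}\label{scale}
R_r(ty)\le t^2R_r(y),\qquad R_r'(ty)\le tR_r'(y)\qquad(0<t\le1).
\end{equation}

By (A2), $L:=A^{T}$ generates an irreducible chain on $\{1,\dots,d\}$ that is killed at rate $\beta_r$ at $r$. So $G:=(-A)^{-1}$ exists, and $G_{rk}$ is the mean time that this chain spends at $r$ when started at $k$. In particular,
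\begin{equation}\label{G}
0<G_{rk}\le G_{rr},\qquad \sum_s\beta_sG_{sk}=1 .
\end{equation}
Put $\pi_r=\mu_r/m_r$ and $\Pi=\operatorname{diag}(\pi_r)$. By (A1),
\begin{equation}\label{rev}
A\Pi=\Pi L\quad\text{is symmetric.}
\end{equation}

Let $W_k(i)=\sum_ri_rG_{rk}$. We regard the killed state as a node $0$, with $L_{r0}=\beta_r$ and $G_{r0}=W_0=0$. The symbol $\sum'_k$ denotes a sum over $k\in\{0,\dots,d\}\setminus\{r\}$. Since $GA=-I$,
\begin{equation}\label{LW}
{\sum_k}'L_{rk}\big(W_k(i)-W_r(i)\big)=-i_r .
\end{equation}

Let $\tau$ be the time at which the network empties, and let $T_k$ be the total busy time of node $k$. Our first lemma describes these variables. Part (i) is an instance of the least action principle for abelian networks \cite{BL}.

\begin{lemma}\label{busy}
{\rm(i)} Almost surely $\tau<\infty$. Moreover $\E_iT_k=W_k(i)$ and $\E_ie^{\lambda T_k}=\prod_r(\E_{e_r}e^{\lambda T_k})^{i_r}$.

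{\rm(ii)} If $0<\lambda<\lc$, then $u(i):=\E_ie^{\lambda\tau}$ is finite, $Qu=-\lambda u$ on $\C$, and $u\ge\max_ke^{\lambda W_k}$.

{\rm(iii)} If $0<\lambda<\lc$ and $1\le k\le d$, there is a vector $x\ge\one+\lambda Ge_k$ such that
\begin{equation}\label{xk}
B_r(x)=-\lambda\delta_{rk}x_k,\qquad r=1,\dots,d .
\end{equation}

{\rm(iv)} For all $r,k$, we have $\lc G_{rk}\le1$ and $e^{\lc G_{rk}}\le\theta_r$.
\end{lemma}

\begin{proof}
(i) Let $Y_1,\dots,Y_d$ be independent compound Poisson processes on $\mathbf Z^d$, where $Y_r$ has the jumps and rates of the $r$th term of (\ref{Q}). By the usual random time change \cite[Chapter 6]{EK}, we may realise $X$, together with the Markov branching process $Z$ with generating functions $B_r$, as
\[
X(t)=i+\sum_rY_r(T_r(t)),\qquad Z(t)=i+\sum_rY_r\Big(\int_0^tZ_r(s)\,ds\Big).
\]
Here $T_r(t)$ is the busy time of node $r$ up to time $t$. Put $T_r'=\int_0^\infty Z_r(s)\,ds$. Since $\E_iZ(t)=ie^{tA}$, we have $\E_iT_k'=W_k(i)<\infty$. So $Z$ dies out, and $i+\sum_rY_r(T_r')=0$.

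Suppose that $T(t)\le T'$ fails for some $t$, and let $t_0$ be the last time at which it holds. Then some $r$ has $T_r(t_0)=T_r'$ and $X_r(t_0)>0$. But the $r$th coordinate of $Y_s$ is nondecreasing for $s\ne r$, so
\[
X_r(t_0)\le\Big(i+\sum_sY_s(T_s')\Big)_r=0,
\]
a contradiction. Thus $T\le T'$ and $\tau\le\sum_rT_r<\infty$. Exchanging the roles of $X$ and $Z$ gives $T=T'$. The product formula now follows from the branching property of $Z$.

(ii) The density of $\tau$ is $\sum_r\mu_r\gamma_{r0}p_{ie_r}(t)$, so $u$ is finite. Conditioning on the first jump gives $Qu=-\lambda u$. The lower bound follows from $\tau\ge T_k$ and Jensen's inequality.

(iii) Take $x_r=\E_{e_r}e^{\lambda T_k}$, so that $e^{\lambda G_{rk}}\le x_r\le u(e_r)$. Conditioning on the first jump and using (i) gives (\ref{xk}).

(iv) We may assume $\lc>0$. For the vector just constructed, $B_r(x)$ is finite, so $e^{\lambda G_{rk}}\le x_r\le\theta_r$. By (\ref{BR}) and (\ref{xk}), $-A(x-\one)\ge\lambda x_ke_k$. Hence $x_k-1\ge\lambda x_kG_{kk}$, and so $\lambda G_{kk}<1$. Let $\lambda\uparrow\lc$ and use (\ref{G}).
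\end{proof}

We next give one criterion for each direction of our bounds.

\begin{lemma}\label{crit}
{\rm(i)} If $h(0)=0$, and $h>0$ and $Qh\le-\lambda h$ on $\C$, then $\lc\ge\lambda$.

{\rm(ii)} Let $0<\eta<\lc$. Suppose that $h\not\equiv0$ and $0\le h(i)\le c|i|\max_ke^{\eta W_k(i)}$ for some constant $c$. If $Qh\ge-\lambda h$ on $\C$, then $\lc\le\lambda$.
\end{lemma}

\begin{proof}
In (i), $h$ is a $\lambda$-subinvariant vector, so $p_{ii}(t)\le e^{-\lambda t}$; see \cite[Chapter 5]{And}.

For (ii), suppose that $\lambda<\lc$. Choose $\lambda'$ with $\max\{\lambda,\eta\}<\lambda'<\lc$, and put $u(i)=\E_ie^{\lambda'\tau}$. By Lemma~\ref{busy}(ii), $h(i)/u(i)\to0$ as $|i|\to\infty$. So $h/u$ attains a positive maximum $c'$ at some $j\in\C$. The function $c'u-h$ is nonnegative and vanishes at $j$. Therefore
\[
0\le Q(c'u-h)(j)\le(\lambda-\lambda')h(j)<0,
\]
which is impossible.
\end{proof}

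All our estimates come from one family of test functions. Fix a nonnegative $d\times d$ matrix $K$ and a number $\eta>0$ with $e^{\eta G_{rr}}<\theta_r$ for all $r$. Define
\begin{equation}\label{h}
F_k(i)=e^{\eta W_k(i)},\qquad h_k(i)=\sum_si_sK_{sk}F_k(i-e_s),\qquad h=\sum_{k=1}^dh_k .
\end{equation}
When $K$ is diagonal, $h$ marks one customer and weights it by the exponential of the mean work that the other customers bring to its node. Put
\[
\xi_{rk}=e^{\eta G_{rk}}-1,\qquad \kappa=\max_k\Big\{\eta\xi_{kk}+\sum_rR_r(\xi_{rk})\Big\}
\]
and
\begin{equation}\label{J}
J(i)=\sum_{r\in D}\sum_{k=1}^d\Big\{(AK)_{rk}+\big(R_r'(\xi_{rk})+\eta\delta_{rk}\big)K_{rk}\Big\}F_k(i-e_r).
\end{equation}

\begin{lemma}\label{gen}
On $\C$,
\[
0\le Qh-J+\eta\sum_{k\in D}h_k\le\kappa h .
\]
\end{lemma}

\begin{proof}
Fix $k$ and let $x_r=e^{\eta G_{rk}}$. At this point $x$, the derivative $\sum_sK_{sk}\,\partial/\partial x_s$ turns $x^i$ into $h_k(i)$. Apply it to (\ref{Qx}), which is allowed because $x_r<\theta_r$. This gives
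\[
Qh_k(i)=\sum_{r\in D}\Big[\big\{(AK)_{rk}+R_r'(\xi_{rk})K_{rk}\big\}F_k(i-e_r)+B_r(x)h_k(i-e_r)\Big].
\]
By the product rule, for $r\in D$,
\[
x_rh_k(i-e_r)=h_k(i)-K_{rk}F_k(i-e_r)\in[0,h_k(i)].
\]
Write $B_r(x)/x_r=n_r-\eta\delta_{rk}$. It is enough to show that $n_r\ge0$ and $\sum_rn_r\le\kappa$.

The ratio $B_r(x)/x_r$ is the sum, over the jumps $j$ of node $r$, of the rate of $j$ times $e^{\eta W_k(j)}-1$. Since $e^t-1\ge t$, it is at least $\eta(AG)_{rk}=-\eta\delta_{rk}$. So $n_r\ge0$. As $x_r\ge1$, it follows that
\[
\sum_rn_r\le\sum_rx_rn_r=-\sum_s\beta_s\xi_{sk}+\sum_rR_r(\xi_{rk})+\eta(1+\xi_{kk})\le\kappa .
\]
The last step uses $\xi_{sk}\ge\eta G_{sk}$ and (\ref{G}).
\end{proof}

When the state $i$ is fixed, we write $F_k=F_k(i)$, with $F_0=1$, and
\[
t_{rk}=\eta\big(W_k(i)-W_r(i)\big),\qquad \varepsilon_{rk}=\eta(G_{rr}-G_{rk}),\qquad\varphi(t)=e^t-1-t\ge0.
\]
Then $F_k(i-e_r)=e^{-\eta G_{rr}}e^{\varepsilon_{rk}}F_k$. By (\ref{G}), and by (\ref{LW}) applied to $i$ and to $e_r$,
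\begin{equation}\label{te}
{\sum_k}'L_{rk}t_{rk}=-\eta i_r,\qquad{\sum_k}'L_{rk}\varepsilon_{rk}=\eta,\qquad0\le\varepsilon_{rk}\le\eta G_{rr}.
\end{equation}

\section{Decay parameter}

The lower bound of \cite{Li} is
\begin{equation}\label{star}
\lambda_*=\sup\{\lambda:\ B(x)+\lambda x\le0\text{ for some }x\in[0,\infty)^d\}.
\end{equation}
In its place, let $\hat\lambda$ be the supremum of all $\lambda\ge0$ such that
\begin{align}
&\rho(1+\lambda G_{11},\dots,1+\lambda G_{dd})+\lambda\le0,\label{c1}\\
&\sum_{r=1}^dR_r(\lambda G_{rk})\le\lambda,\qquad k=1,\dots,d.\label{c2}
\end{align}
Condition (\ref{c1}) includes the requirement that every $R_r'(\lambda G_{rr})$ be finite. By (\ref{BR}), condition (\ref{c2}) can also be written as $\sum_rB_r(\one+\lambda Ge_k)\le0$. Both hold at $\lambda=0$.

We need an elementary inequality.

\begin{lemma}\label{elem}
For $y\ge0$ and real $t$,
\[
ye^t-1-t\le\frac{y^6-1}6+\frac54\varphi(t)+\frac14ye^t\varphi(-t).
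\]
\end{lemma}

\begin{proof}
Let $y\le1$. Maximising over $t$ gives
\[
ye^t-1-t-\tfrac54\varphi(t)=\tfrac14\big[1+t-(5-4y)e^t\big]\le-\tfrac14\log(5-4y).
\]
The right side vanishes at $y=1$. Its derivative $1/(5-4y)$ is at least $y^5$ on $[0,1]$, because $y^4(5-4y)\le1$. So it is at most $(y^6-1)/6$.

Let $y\ge1$. The function
\[
ye^t-1-t-\varphi(t)-\tfrac14ye^t\varphi(-t)=(y-1)e^t-\tfrac14y(1-e^t+te^t)
\]
is largest at $t_0=4(1-1/y)\le4\log y$. Its value there is $y(e^{t_0}-1)/4\le(y^5-y)/4$. Finally $(y^5-y)/4\le(y^6-1)/6$, since the two sides agree at $y=1$ and $5y^4-1\le4y^5$.
\end{proof}

We can now prove the lower bound.

\begin{theorem}\label{lower}
Under {\rm(A1)} and {\rm(A2)}, $\lc\ge\hat\lambda/90$.
\end{theorem}

\begin{proof}
Let $\lambda>0$ satisfy (\ref{c1}) and (\ref{c2}). Let $\phi$ be a positive left Perron vector of the Jacobian matrix in (\ref{c1}). Then
\begin{equation}\label{phi}
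(L\phi)_r\le-\big(\lambda+R_r'(\lambda G_{rr})\big)\phi_r .
\end{equation}
In particular $\phi\ge\lambda G^T\phi$, so $\lambda G_{rr}\le1$. Put $v_r=\phi_r^{1/12}$ and $v_0=\phi_0=0$. Concavity of the twelfth root gives $Lv\le0$.

In (\ref{h}) take
\[
\eta=\lambda/30,\qquad K=\operatorname{diag}(\pi_rv_r).
\]
Since $\eta G_{rk}\le1/30$ and $e^s\le1/(1-s)$ for $s<1$, we have
\begin{equation}\label{small}
e^{\eta G_{rk}}\le\tfrac{30}{29},\qquad\xi_{rk}\le\tfrac1{29}\lambda G_{rk}.
\end{equation}
Thus $e^{\eta G_{rr}}<1+\lambda G_{rr}\le\theta_r$, and Lemma~\ref{gen} applies. By (\ref{scale}) and (\ref{c2}),
\[
\kappa\le\eta/29+\lambda/29^2<0.08\,\eta .
\]
As $h_k=0$ for $k\notin D$, the lemma gives
\begin{equation}\label{first}
Qh\le J-0.92\,\eta h .
\end{equation}

Fix $i\in\C$, and put $U_r=\pi_rv_rF_r$ and $y_{rk}=e^{\varepsilon_{rk}}v_k/v_r$. Then $h=\sum_re^{-\eta G_{rr}}i_rU_r$. By (\ref{rev}), $(AK)_{rk}=\pi_rL_{rk}v_k$. Together with the first identity in (\ref{te}), this gives
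\begin{equation}\label{Jdiag}
J=-\eta h+\sum_{r\in D}e^{-\eta G_{rr}}U_r\Big[{\sum_k}'L_{rk}\big(y_{rk}e^{t_{rk}}-1-t_{rk}\big)+R_r'(\xi_{rr})+\eta\Big].
\end{equation}
We apply Lemma~\ref{elem} to each term of the inner sum and treat its three parts in turn.

For the first part, note that $y_{rk}^6\le\frac12(\phi_k/\phi_r+e^{12\varepsilon_{rk}})$. Since $\varepsilon_{rk}\le1/30$ and $e^{2/5}<3/2$, convexity gives $e^{12\varepsilon_{rk}}-1\le15\varepsilon_{rk}$. By (\ref{phi}) and (\ref{te}),
\[
{\sum_k}'L_{rk}\frac{y_{rk}^6-1}6\le\frac{-\lambda-R_r'(\lambda G_{rr})+15\eta}{12}\le-\eta-R_r'(\xi_{rr}).
\]
The last step uses $\lambda=30\eta$, (\ref{small}) and (\ref{scale}). So the first part absorbs the last two terms in the bracket of (\ref{Jdiag}).

For the other two parts, put
\[
\Phi=\sum_{r=1}^dU_r{\sum_k}'L_{rk}\varphi(t_{rk}).
\]
The second part contributes at most $\frac54\Phi$. In the third part the terms with $k=0$ vanish, and for $k\ge1$ reversibility gives
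\[
U_rL_{rk}\,y_{rk}e^{t_{rk}}\varphi(-t_{rk})=e^{\varepsilon_{rk}}U_kL_{kr}\varphi(t_{kr}).
\]
Hence
\begin{equation}\label{JPhi}
J\le-\eta h+\big(\tfrac54+\tfrac14\cdot\tfrac{30}{29}\big)\Phi .
\end{equation}

It remains to bound $\Phi$. Using (\ref{te}) and then (\ref{rev}),
\begin{align*}
\Phi&=\sum_r\pi_rv_r\big(L(F-\one)\big)_r+\eta\sum_ri_rU_r\\
&=\sum_r\pi_r(F_r-1)(Lv)_r+\eta\sum_ri_rU_r\le\tfrac{30}{29}\,\eta h,
\end{align*}
because $F_r\ge1$ and $Lv\le0$. By (\ref{JPhi}), $J\le0.57\,\eta h$. Then (\ref{first}) gives $Qh\le-\frac13\eta h$, and Lemma~\ref{crit}(i) yields $\lc\ge\lambda/90$.
\end{proof}

The next theorem shows that only the constant in Theorem~\ref{lower} can be improved.

\begin{theorem}\label{upper}
Under {\rm(A1)} and {\rm(A2)}, $\lc\le10\hat\lambda$.
\end{theorem}

\begin{proof}
We may assume $\lc>0$. We show that $\lc/10$ satisfies (\ref{c1}) and (\ref{c2}).

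(a) \emph{Condition (\ref{c2}) holds whenever $0<\lambda<\lc$.} The argument is a discrete form of a device of Brezis and Cabr\'e \cite{BC}. Fix $k$ and take $x$ from Lemma~\ref{busy}(iii). Put $a=\lambda Ge_k$ and $b=x-\one$, so that $0<a\le b$. Let $y_s=a_s^2/b_s$ and $t_r=a_r/b_r$.

We have $y_s\ge2t_ra_s-t_r^2b_s$, with equality when $s=r$. Since $A$ is nonnegative off the diagonal,
\begin{align*}
(Ay)_r&\ge2t_r(Aa)_r-t_r^2(Ab)_r\\
&=t_r^2R_r(b_r)-\lambda\delta_{rk}(2t_r-t_r^2x_k)\ge R_r(a_r)-\lambda\delta_{rk},
\end{align*}
by (\ref{xk}), (\ref{scale}) and $x_k\ge1$. Now sum over $r$. As $\sum_r(Ay)_r=-\sum_s\beta_sy_s\le0$, we obtain (\ref{c2}).

(b) \emph{A bound on capacities.} Let $S$ be a nonempty set of nodes. Let $H_{rk}$ be the probability that the chain generated by $L$, started at $r$, reaches $S$ and does so first at $k$. Thus $H_{rk}=\delta_{rk}$ for $r\in S$, and $H_{rk}=0$ for $k\notin S$.

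The matrix $N=\Pi LH=A\Pi H$ vanishes outside $S\times S$. Hence $N=H^T\Pi LH$, which is symmetric. On $S$ it is irreducible and nonnegative off the diagonal. Put
\[
\psi_S=H\one,\qquad c_r=-\sum_kN_{rk}=-\pi_r(L\psi_S)_r,\qquad\operatorname{Cap}(S)=\sum_{r\in S}c_r .
\]
Here $c_r\ge0$, since $\psi_S\le1$ with equality on $S$.

Let $\eta=\frac25\lc$ and $\omega_r=\pi_r\big(\eta+R_r'(\eta G_{rr})\big)$. By Lemma~\ref{busy}(iv), $\eta G_{rk}\le2/5$ and $e^{\eta G_{rr}}<\theta_r$. We claim that
\begin{equation}\label{cap}
\sum_{r\in S}\omega_r\le\operatorname{Cap}(S).
\end{equation}
Suppose not. The range of the Laplacian of a connected weighted graph consists of all vectors with sum zero. So there are numbers $z_r$ such that
\begin{equation}\label{poisson}
\sum_{k\in S}N_{rk}(z_k-z_r)+\omega_r-c_r\ge0,\qquad r\in S.
\end{equation}
Set $z_k=0$ outside $S$, and take $K_{sk}=\pi_sH_{sk}e^{z_k}$ in (\ref{h}). Then $(AK)_{rk}=N_{rk}e^{z_k}$, so the terms of (\ref{J}) with $r\notin S$ are nonnegative.

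Let $r\in S\cap D$ and $j=i-e_r$. By $e^t\ge1+t$, the $r$th term of (\ref{J}) is at least
\[
e^{z_r}F_r(j)\Big[\sum_kN_{rk}\big(1+z_k-z_r+\eta W_k(j)-\eta W_r(j)\big)+\omega_r\Big].
\]
By (\ref{poisson}) and $c_rW_r(j)\ge0$, the bracket is at least $\eta\sum_kN_{rk}W_k(j)$. Since $N$ is symmetric and $GN=-\Pi H$, this equals $-\eta\sum_sj_s\pi_sH_{sr}$. So the $r$th term is at least
\[
-\eta F_r(j)\sum_sj_sK_{sr}\ge-\eta e^{2/5}h_r(i),
\]
because $F_r(j)\le F_r(i)\le e^{2/5}F_r(i-e_s)$.

Lemma~\ref{gen} now gives $Qh\ge-\eta(1+e^{2/5})h$. By Lemma~\ref{crit}(ii),
\[
\lc\le\tfrac25(1+e^{2/5})\lc<\lc .
\]
This contradiction proves (\ref{cap}).

(c) \emph{From capacities to (\ref{c1}).} This step is Maz'ya's capacitary inequality (see \cite[Section 2.4]{FOT}), whose short proof we include. The form $\mathcal E(f,f')=-\sum_r\pi_rf_r(Lf')_r$ is symmetric and positive definite. Given $f\ge0$, put $S_t=\{r:f_r>t\}$ and
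\[
\bar\psi=\int_0^\infty\psi_{S_t}\,dt,\qquad\Theta=\int_0^\infty2t\operatorname{Cap}(S_t)\,dt,
\]
where the empty set contributes zero. We have $\mathcal E(f,\psi_{S_t})\ge t\operatorname{Cap}(S_t)$, and $\mathcal E(\psi_{S_s},\psi_{S_t})=\operatorname{Cap}(S_t)$ for $s\le t$. Hence $\mathcal E(f,\bar\psi)\ge\Theta/2$ and $\mathcal E(\bar\psi,\bar\psi)=\Theta$. By the Cauchy--Schwarz inequality, $\Theta\le4\mathcal E(f,f)$. So (\ref{cap}) gives
\[
\sum_r\omega_rf_r^2=\int_0^\infty2t\sum_{r\in S_t}\omega_r\,dt\le4\mathcal E(f,f).
\]
With $\lambda=\eta/4=\lc/10$, it follows from (\ref{scale}) that
\[
\sum_r\pi_r\big(\lambda+R_r'(\lambda G_{rr})\big)f_r^2\le\mathcal E(f,f).
\]
Taking for $f$ the left Perron vector of the Jacobian matrix in (\ref{c1}), we obtain (\ref{c1}).
\end{proof}

\begin{corollary}
Under {\rm(A1)} and {\rm(A2)}, $\hat\lambda/90\le\lc\le10\hat\lambda$. If all batches have size one, then $\hat\lambda$ is given by {\rm(\ref{single})}.
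\end{corollary}

\begin{proof}
For single arrivals $R_r(y)=\lambda_ry^2$. So (\ref{c2}) reads $\lambda\sum_r\lambda_rG_{rk}^2\le1$. Condition (\ref{c1}) says that $A+\lambda\operatorname{diag}(1+2\lambda_rG_{rr})$ has no positive eigenvalue. By Perron--Frobenius theory, this holds exactly when $\lambda G\operatorname{diag}(1+2\lambda_rG_{rr})$ has spectral radius at most one.
\end{proof}

\begin{remark}
Assumption (A2) cannot simply be deleted from Theorem~\ref{upper}. Take a network satisfying (A1) and (A2) with $\lambda_*>0$, and multiply all rates of node $1$ by $s\to\infty$. This preserves (A1) and does not decrease $\lambda_*$. It leaves $G_{12}$ unchanged and multiplies $R_1$ by $s$, so (\ref{c2}) forces $\hat\lambda\to0$. We do not know whether (A1) can be removed.
\end{remark}

\section{Homogeneous networks}

Call the network \emph{homogeneous} if the transfer rates $\mu_r\gamma_{rs}$ are symmetric and some transitive group of permutations of the nodes preserves all rates. Then (A1) holds, $L=A$, and $G$ is symmetric. The function $R=R_r$ and the numbers
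\[
\beta=\mu_r\gamma_{r0}-\sum_ll\lambda_{rl},\qquad\sigma=\sum_l\frac{l(l+1)}2\lambda_{rl},\qquad g=G_{rr},\qquad g_2=\sum_kG_{rk}^2
\]
do not depend on $r$. Every $\beta_s$ equals $\beta$, so (A2) means that $\beta>0$. In this setting the constant factors can be replaced by an additive error.

\begin{theorem}\label{hom}
For a homogeneous network with $\beta>0$ and batches of size at most $M$,
\begin{equation}\label{add}
0\le\frac1{\lc}-\frac{1+\sigma g}\beta\le8(Mg+\sigma g_2).
\end{equation}
In particular,
\begin{equation}\label{mult}
\frac1{1+8M}\cdot\frac\beta{1+\sigma g}\le\lc\le\frac\beta{1+\sigma g}.
\end{equation}
\end{theorem}

\begin{proof}
By (\ref{G}), $g\le1/\beta$ and $g_2\le g/\beta$. So (\ref{mult}) follows from (\ref{add}). Put
\[
\bar\lambda=\beta/(1+\sigma g),\qquad\Delta=Mg+\sigma g_2 .
\]

(a) \emph{The first inequality.} Suppose that $\bar\lambda<\lc$, and take $\eta=\bar\lambda/2$ and $K=I$. Let $r\in D$ and $j=i-e_r$. Then
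\[
\sum_kA_{rk}F_k(j)\ge F_r(j)\sum_kA_{rk}\big(1+\eta W_k(j)-\eta W_r(j)\big)\ge-F_r(j)\big(\beta+\eta(i_r-1)\big).
\]
Also $R'(\xi_{rr})\ge2\sigma\eta g$. So the $r$th term of (\ref{J}) is at least
\[
F_r(j)\big[2\eta(1+\sigma g)-\beta-\eta i_r\big]=-\eta h_r(i).
\]
By Lemma~\ref{gen}, $Qh\ge-\bar\lambda h$. Lemma~\ref{crit}(ii) gives $\lc\le\bar\lambda$, a contradiction.

(b) \emph{The second inequality.} Define $\eta$ by $1/\eta=1/\bar\lambda+5\Delta$, and put
\[
\varepsilon=\eta g,\qquad\delta=\eta\sigma g_2,\qquad z=\eta\Delta=M\varepsilon+\delta<\tfrac15 .
\]
Then $\eta(1+\sigma g)=\beta(1-5z)$ and $e^{(M+1)\varepsilon}\le e^{2z}<3/2$. For $0\le t\le\varepsilon$,
\begin{equation}\label{Rb}
R'(e^t-1)=\sum_l(l+1)\lambda_{rl}(e^{lt}-1)\le2\sigma te^{M\varepsilon}.
\end{equation}
Integrating gives $R(e^t-1)\le\frac32\sigma t^2$. Also $e^\varepsilon-1\le\frac32\varepsilon$. Hence $\kappa\le\frac32\eta z$.

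Take
\[
K=I+cG,\qquad c=\beta(1-3z).
\]
Fix $i\in\C$, and put
\[
\Sigma=\sum_{r\in D}F_r,\qquad\Sigma'=\sum_{k\notin D}\eta W_kF_k .
\]
All node indices in the rest of this proof lie in $\{1,\dots,d\}$. For $k\notin D$ we have $h_k\le cW_kF_k$. So Lemma~\ref{gen} gives
\begin{equation}\label{start}
Qh+(\eta-\kappa)h\le J+c\Sigma'.
\end{equation}
Since $AK=A-cI$,
\begin{equation}\label{split}
e^\varepsilon J=J_1+J_2+\big[R'(e^\varepsilon-1)+\eta(1+cg)-c\big]\Sigma,
\end{equation}
where
\[
J_1=\sum_{r\in D}\sum_kA_{rk}e^{\varepsilon_{rk}}F_k,\qquad J_2=c\sum_{r\in D}\sum_kR'(\xi_{rk})G_{rk}e^{\varepsilon_{rk}}F_k .
\]

To bound $J_2$, use (\ref{Rb}), write $F_k=1+(F_k-1)$, and note that $F_k-1\le\eta W_kF_k$. This gives
\begin{equation}\label{J2}
J_2\le3c\sigma\eta\sum_{r\in D}\sum_kG_{rk}^2F_k\le3c\delta\Big[|D|+\sum_k(F_k-1)\Big]\le3c\delta(\Sigma+\Sigma').
\end{equation}

To bound $J_1$, put $a_{rk}=e^{\varepsilon_{rk}}-1$, which is symmetric in $r$ and $k$. Then
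\[
J_1=-\beta\Sigma+\sum_{r\in D}\sum_{k\ne r}A_{rk}(F_k-F_r)+\sum_{r\in D}\sum_{k\ne r}A_{rk}a_{rk}F_k .
\]
By symmetry, the first double sum would vanish if $r$ ran over all nodes. By (\ref{te}), it therefore equals
\[
-\sum_{k\notin D}\sum_{r\ne k}A_{kr}(F_r-F_k)=-\beta\Sigma'-\sum_{k\notin D}\sum_{r\ne k}A_{kr}F_k\varphi(t_{kr}).
\]
In the second double sum, exchange $r$ and $k$ in the terms with $k\in D$. In the terms with $k\notin D$, use
\[
a_{rk}F_k\le F_k\varphi(t_{kr})+(e^{a_{rk}}-1)F_r,
\]
which is the inequality $\varphi(a_{rk}+t_{kr})\ge0$ rearranged. The new terms containing $\varphi$ are absorbed by the negative ones above. Thus
\[
J_1\le-\beta(\Sigma+\Sigma')+\sum_{r\in D}F_r\sum_{k\ne r}A_{rk}(e^{a_{rk}}-1).
\]
Applying $e^s-1\le s/(1-s)$ twice gives $e^{a_{rk}}-1\le\varepsilon_{rk}/(1-2z)$. By (\ref{te}), $\sum_{k\ne r}A_{rk}\varepsilon_{rk}=\eta(1-\beta g)$. Therefore
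\begin{equation}\label{J1}
J_1\le-\beta(\Sigma+\Sigma')+\frac{\eta(1-\beta g)}{1-2z}\,\Sigma .
\end{equation}

By (\ref{split})--(\ref{J1}), $e^\varepsilon(J+c\Sigma')$ is at most a linear combination of $\Sigma$ and $\Sigma'$. The coefficient of $\Sigma'$ is
\[
-\beta+c(e^\varepsilon+3\delta)\le-\beta+\beta(1-3z)(1+3z)\le0 .
\]
Using (\ref{Rb}), $c\le\beta$ and $e^{M\varepsilon}\le1/(1-2z)$, the coefficient of $\Sigma$ is at most
\[
-\beta-c+3c\delta+\frac{2\eta(1+\sigma g)}{1-2z}\le-2\beta(1-3z)+2\beta\,\frac{1-5z}{1-2z}\le0 .
\]
By (\ref{start}) and Lemma~\ref{crit}(i), $\lc\ge\eta(1-\frac32z)$. Hence
\[
1/\lc\le(1+3z)/\eta=1/\bar\lambda+8\Delta . \qedhere
\]
\end{proof}

\section{Examples}

Both examples are homogeneous networks with single arrivals at rate $a>0$ and departures at rate $\mu_r\gamma_{r0}=a+\beta$, where $\beta>0$. Thus $M=1$ and $\sigma=a$. If $x_r$ is a smallest coordinate of $x$, then
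\[
B_r(x)\ge ax_r^2-(2a+\beta)x_r+a+\beta,
\]
with equality for constant $x$. So, whatever the transfer rates,
\begin{equation}\label{starhom}
\lambda_*=\big(\sqrt{a+\beta}-\sqrt a\big)^2\le\frac{\beta^2}{4a}.
\end{equation}

\begin{example}[Tori]
Let the nodes be the points of $(\mathbf Z/n\mathbf Z)^\nu$, with transfers at rate $1$ to each of the $2\nu$ neighbours. Fix $a$ and $\nu$, and let $\beta\to0$ with $n\beta\to\infty$. Write
\[
P_t=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2t(1-\cos s)}\,ds
\]
for the return probability of the corresponding walk on $\mathbf Z$. We claim that
\[
\begin{array}{ll}
\lc\asymp\beta^{3/2}, & \nu=1,\\[2mm]
\displaystyle\lc\sim\frac{4\pi\beta}{a\log(1/\beta)}, & \nu=2,\\[4mm]
\displaystyle\lc\sim\frac{\beta}{1+a\int_0^\infty P_t^\nu\,dt},\qquad & \nu\ge3,
\end{array}
\]
where $\asymp$ means that the ratio stays between two positive constants. By (\ref{starhom}), $\lambda_*\sim\beta^2/(4a)$ in all three cases.

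The return probability on the cycle of length $n$ is at least $P_t$. It is also a Riemann sum for the unimodal integrand above, so it is at most $P_t+1/n$. Hence
\[
g=\int_0^\infty e^{-\beta t}P_t^\nu\,dt+o(1),\qquad\beta g_2=\int_0^\infty\beta te^{-\beta t}P_t^\nu\,dt+o(1),
\]
with both errors at most $\nu/(n\beta)$. Recall that $P_t\sim(4\pi t)^{-1/2}$ as $t\to\infty$.

If $\nu=1$, then $g\sim1/(2\sqrt\beta)$, and (\ref{mult}) gives the claim. If $\nu=2$, then $g\sim\log(1/\beta)/(4\pi)$ and $\beta g_2=O(1)$. If $\nu\ge3$, then $g\to\int_0^\infty P_t^\nu\,dt$ and $\beta g_2\to0$, by dominated convergence. In the last two cases the error in (\ref{add}) is negligible against $(1+ag)/\beta$, which proves the claim.
\end{example}

\begin{example}[Complete graphs]\label{complete}
Let each node send customers to each other node at rate $1/(d-1)$. The eigenvalues of $-A$ are $\beta$ and $\beta+d/(d-1)$, the latter with multiplicity $d-1$. So, for $1/d\le\beta\le1$,
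\[
g=\frac1{d\beta}+\frac{1-1/d}{\beta+d/(d-1)}\in\Big[\frac16,\,2\Big].
\]

(1) Take $a=1$ and $\beta=1/d$. By (\ref{mult}) and (\ref{starhom}),
\[
\lc\ge\frac1{27d}\ge\frac{4d}{27}\,\lambda_* .
\]
This order of improvement is the largest possible, because $\lc\le d\lambda_*$ for every network considered in this paper. Indeed, $B_r(x)/x_r$ is convex in $\log x$. So for $0<\lambda<\lc$, the coordinatewise geometric mean of the $d$ vectors in Lemma~\ref{busy}(iii) satisfies $B(x)+(\lambda/d)x\le0$.

(2) Take $a=\sqrt d$ and $\beta=1/\sqrt d$, with $d\ge16$. By (\ref{mult}), $\lc\le6/d$. In contrast, the branching process $Z$, in which nobody waits, survives to time $t$ with probability at most $|i|e^{-t/\sqrt d}$.

The total busy time of each node also has a much lighter tail than $\tau$. To see this, put $s=1/(8\sqrt d)$ and $x=\one+s(e_k+4d^{-1/2}\one)$. By (\ref{BR}),
\[
B_r(x)=s\Big(\frac1{d-1}-\frac2d\Big)\le0\quad(r\ne k),\qquad B_k(x)\le-\frac s2\le-\frac s3\,x_k .
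\]
So $x^{X(t)}e^{sT_k(t)/3}$ is a supermartingale. Since $x\ge\one$, we get $\E_i\exp\big(T_k/(24\sqrt d)\big)<\infty$. Thus the decay rate of the branching process and that of every single busy time exceed $\lc$ by a factor of order at least $\sqrt d$.
\end{example}

\begin{remark}
By (\ref{starhom}), $\lambda_*$ is within a factor $4$ of $\beta/(1+a/\beta)$, and $1/\beta$ is the row sum of $G$. By (\ref{mult}), $\lc$ is within a factor $9$ of $\beta/(1+ag)$, and $g$ is the diagonal entry of $G$. Informally, $\lambda_*$ charges each arrival with the work that it creates in the whole network. The correct order is obtained by charging it only with the work that it creates at the node where it enters.
\end{remark}

\end{document}
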